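# Invariant and reversible AGM revision of classical and quantum beliefs maximises fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the revision of imprecise classical and quantum beliefs by arbitrary new assessments. Beliefs and new information are closed convex sets of states on a unital C\*-algebra, and a revision operator must be defined on all such algebras, or on all finite-dimensional ones. We add two requirements to the AGM postulates. Revision should commute with restriction to a subalgebra. And moving the probability of an event from one non-extreme value to another, and back again, should restore a precise prior.

Without assuming any distance, divergence or ordering, we prove that such an operator can only select states that have maximal Uhlmann fidelity with the prior beliefs. Selecting all of these states meets the requirements, and under a further closedness condition nothing else does. This rule extends the rules of Bayes and Jeffrey, and Lüders' rule for a single subspace. It lifts to Accept-Desirability models, where it satisfies all eight AGM postulates. On finite classical spaces alone, the same requirements have a continuum of solutions. Minimum relative entropy has no invariant AGM extension to quantum systems, reversible or not.

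## 1. Introduction

The postulates of Alchourrón, Gärdenfors and Makinson (AGM) [3] describe how a set of propositions should be revised in the light of new information. De Cooman [9] carried them over to general belief models, where the new information is itself an arbitrary assessment. Coussement, De Cooman and De Vos [6] have recently applied these ideas to Accept-Desirability models [18], in a setting that covers both classical and quantum probability. They treat the observation of an event as a statement of indifference, and find that their conditioning rule violates two of the eight postulates.

Their work points to a larger question. The postulates admit very many operators, and events are only a small part of what one can learn. *Is there a distinguished way of revising imprecise beliefs by arbitrary assessments, for classical and quantum systems alike?*

For precise classical priors, this is the old problem of probability kinematics. Symmetry arguments lead to the rules of Bayes and Jeffrey [16, 17], but they leave room for competing rules when the new information has a more general form [23]. The usual remedy is to add axioms that lead to minimum relative entropy [7, 19]. We'll show that treating classical and quantum systems together gives a different answer.

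In Section 2, we describe systems by C\*-algebras and beliefs by credal sets. Section 3 lists the AGM postulates, together with the requirements of *invariance* under a change of description, *reversibility* of Jeffrey updates of precise priors, and *closedness*. In Section 4, we show that maximising fidelity satisfies all of them, and we lift this rule to Accept-Desirability models.

Section 5 contains our main result, Theorem 5. Every invariant and reversible AGM operator, defined on all systems or on all finite-dimensional ones, selects only states of maximal fidelity. If it's also closed, it selects all of them. The theorem covers all credal sets, including new information to which the prior beliefs give upper probability zero.

Section 6 draws the consequences for classical reasoning. On finite classical spaces, the postulates have a continuum of solutions, and exactly one of these extends to a solution for quantum systems. We also prove a bound that holds without reversibility, and that rules out minimum relative entropy. Section 7 discusses the scope of the results. The proofs are collected in the Appendix.

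## 2. Systems and belief models

### 2.1. Systems

An agent, called You, is uncertain about a *system*, by which we mean a non-zero unital complex C\*-algebra $\mathcal A$. Its self-adjoint elements are the *options*, and its projections are the *events*. We write $u\gtrdot0$ when $u$ is positive and invertible.

The coherent previsions are the *states*: the positive linear functionals $\rho$ with $\rho(1)=1$. A *credal set* is a non-empty, convex and weak\* closed set of states. It's *precise* if it's a singleton, and we'll then often drop the braces.

*Classical probability.* Here $\mathcal A$ consists of the bounded functions on a possibility space. The options are the gambles, and the events are the indicators. For $\mathcal A=\mathbb C^n$, the states are the mass functions on $n$ points.

*Quantum probability.* Here $\mathcal A$ is the algebra $B(\mathcal H)$ of bounded operators on a Hilbert space. For the matrix algebra $\mathbb M_n$, we identify states with density operators. A unit vector $\psi$ determines a rank-one projection $P_\psi$ and a pure state $\omega_\psi:=\langle\psi,\bullet\,\psi\rangle$. The system $\mathbb M_2$ is the *qubit*.

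An *embedding* of $\mathcal B$ in $\mathcal A$ is an injective unital \*-homomorphism. It presents $\mathcal B$ as a subsystem, or a coarser description, of $\mathcal A$. Every state on $\mathcal B$ extends to a state on $\mathcal A$. For a credal set $K$ on $\mathcal A$, we let $K^\downarrow$ be the set of its restrictions to $\mathcal B$. For a credal set $C$ on $\mathcal B$, we let $C^\uparrow$ be the set of all its extensions to $\mathcal A$, which expresses the same information in the richer language.

### 2.2. AD-models and credal sets

We recall some notions from [6, 18]. An *AD-assessment* $A$ is a pair of sets $A_\blacktriangleright\subseteq A_\trianglerighteq$ of desirable and acceptable options. It's an *AD-model* $M$ if

- both sets are convex cones;
- all $u\geq0$ are acceptable and all $u\gtrdot0$ are desirable;
- $0\notin M_\blacktriangleright$ and $M_\trianglerighteq+M_\blacktriangleright\subseteq M_\blacktriangleright$.

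Unions and inclusions are taken componentwise. An assessment $A$ is *consistent* if some AD-model includes it, and $\operatorname{cl}(A)$ is then the smallest such model. Otherwise, $\operatorname{cl}(A)$ is the contradictory assessment $\top$, in which all options are desirable. *Expansion* is defined by $\mathrm E(M|A):=\operatorname{cl}(M\cup A)$.

A consistent assessment has the credal set
$$\mathcal K(A):=\{\sigma:\sigma(u)\geq0\text{ for all }u\in A_\trianglerighteq\}.$$
Conversely, a credal set $K$ determines an AD-model $O(K)$. Its desirable options are the $u$ with $\min_{\rho\in K}\rho(u)>0$, and its acceptable options are these together with all $u\geq0$. By separation, $\mathcal K(O(K))=K$.

## 3. Belief revision

Throughout, we fix one of two classes of systems: *all* systems, or all *finite-dimensional* ones. The results hold for either choice. A *revision operator* $\star$ assigns a credal set $K\star C$ to every pair of credal sets $K$ and $C$ on every system in the class. Here $K$ represents Your prior beliefs and $C$ the new information.

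### 3.1. The AGM postulates

For credal sets, expansion is intersection, and the AGM postulates take the following form.

- **R1.** $K\star C\subseteq C$. [Success]
- **R2.** If $K\cap C\neq\emptyset$, then $K\star C=K\cap C$. [Expansion]
- **R3.** If $(K\star C)\cap D\neq\emptyset$, then $K\star(C\cap D)=(K\star C)\cap D$. [Conjunction]

For an operator $\mathrm R$ acting on AD-models $M$ and AD-assessments $A,B$, the postulates are the following [6, 9].

- **BR1.** $\mathrm R(M|A)$ is an AD-model or $\top$.
- **BR2.** $A\subseteq\mathrm R(M|A)$.
- **BR3, BR4.** $\mathrm R(M|A)\subseteq\mathrm E(M|A)$, with equality if $M\cup A$ is consistent.
- **BR5.** $\mathrm R(M|A)$ is consistent if $A$ is.
- **BR6.** $\mathrm R(M|A)=\mathrm R(M|\operatorname{cl}(A))$.
- **BR7, BR8.** $\mathrm R(M|A\cup B)\subseteq\mathrm E(\mathrm R(M|A)|B)$, with equality if $\mathrm R(M|A)\cup B$ is consistent.

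**Proposition 1.** *If $\mathrm R$ satisfies BR1–BR8 on every system in the class, then $K\star C:=\mathcal K(\mathrm R(O(K)|O(C)))$ satisfies R1–R3.*

So restrictions on $\star$ also restrict the revision of AD-models.

### 3.2. Invariance, reversibility and closedness

Suppose the new information only concerns a subsystem. Your revised beliefs about that subsystem then shouldn't depend on how much of the rest of the world You've included in Your description.

- **R4.** $(K\star C^\uparrow)^\downarrow=K^\downarrow\star C$ for every embedding of $\mathcal B$ in $\mathcal A$, and all credal sets $K$ on $\mathcal A$ and $C$ on $\mathcal B$. [Invariance]

For classical events, this is the representation independence of [14, 16].

For an event $P$, let $J_P(q):=\{\sigma:\sigma(P)=q\}$. This is the credal set of the statement that You're indifferent to the option $P-q$. If You adopt such a statement by mistake, and it makes nothing certain, You should be able to undo the mistake.

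- **R5.** If $\rho$ is a state with $0<\rho(P)<1$, and $0<q<1$, then $(\rho\star J_P(q))\star J_P(\rho(P))=\{\rho\}$. [Reversibility]

This is a familiar property of Jeffrey's rule. It's also a very special case of the second postulate of Darwiche and Pearl [8], according to which later information overrides earlier information that it contradicts.

Our last requirement will only be used to deal with ties.

- **R6.** If $K_n\to K$ in the Hausdorff distance for the dual norm, and $\sigma\in K_n\star C$ for all $n$, then $\sigma\in K\star C$. [Closedness]

## 4. Revision by maximum fidelity

### 4.1. Fidelity

The *fidelity* $F(\rho,\sigma)$ of two states is the supremum of $|\langle\psi,\phi\rangle|$ over all representations of $\mathcal A$ and all unit vectors $\psi,\phi$ that induce $\rho,\sigma$ there [5, 22]. It equals $\sum_i\sqrt{\rho_i\sigma_i}$ for mass functions, and $\operatorname{Tr}\sqrt{\rho^{1/2}\sigma\rho^{1/2}}$ for density operators. We'll use three standard facts.

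- **F1.** The supremum is attained, in a finite-dimensional representation if $\mathcal A$ is finite-dimensional [2, 22]. By adding a summand, we can take the representation to be faithful and of dimension at least three.
- **F2.** $F(\rho,\sigma)^2=\inf_{Z\gtrdot0}\rho(Z)\sigma(Z^{-1})$, or equivalently, $2F(\rho,\sigma)=\inf_{Z\gtrdot0}[\rho(Z)+\sigma(Z^{-1})]$ [2].
- **F3.** The Bures distance $d:=\sqrt{2-2F}$ is a metric, and $d(\rho,\sigma)^2\leq\|\rho-\sigma\|$ [5].

By F2, fidelity is jointly weak\* upper semicontinuous, and restricting both states to a subsystem can't decrease it. We let $F(K,\sigma):=\max_{\rho\in K}F(\rho,\sigma)$ and $F(K,C):=\max_{\sigma\in C}F(K,\sigma)$.

The expression $\rho(Z)+\sigma(Z^{-1})$ is continuous and affine in $\rho$, and continuous and convex in $Z$. Since $K$ is compact, the minimax theorem [20] allows us to exchange $\max_\rho$ and $\inf_Z$. After rescaling $Z$, this gives
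$$F(K,\sigma)^2=\inf\{\sigma(Z^{-1}):Z\gtrdot0\text{ and }\rho(Z)<1\text{ for all }\rho\in K\}.\tag{1}$$
We also use (1) to define $F(K,\sigma)^2$ for unnormalised positive functionals $\sigma$. It's concave, positively homogeneous and upper semicontinuous in $\sigma$, and at most $\sigma(1)$.

### 4.2. The revision operator

**Definition 2.** *The* maximum fidelity revision *of $K$ by $C$ is the credal set*
$$K\star_FC:=\{\sigma\in C:F(K,\sigma)=F(K,C)\}.$$

**Theorem 3.** *The operator $\star_F$ satisfies R1–R6. If $p:=\rho(P)\in(0,1)$ and $q\in[0,1]$, then*
$$\rho\star_FJ_P(q)=\{\rho(G\bullet G)\},\quad\text{where }G:=\sqrt{\tfrac qp}\,P+\sqrt{\tfrac{1-q}{1-p}}\,(1-P).\tag{2}$$

*Classical probability* (continued). Equation (2) is Jeffrey's rule, and for $q=1$ it's Bayes' rule. For an imprecise prior and an event of positive upper probability, $K\star_FJ_P(1)$ is obtained by conditioning those elements of $K$ that make the event most likely. This is the maximum likelihood rule of Gilboa and Schmeidler [12].

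*Quantum probability* (continued). For $q=1$, Equation (2) is Lüders' rule $\rho\mapsto P\rho P/\operatorname{Tr}(\rho P)$.

To lift the rule to AD-models, we use a system of spheres in the manner of Grove [13]. For consistent $A$, let
$$S(M,A):=\{\sigma:F(\mathcal K(M),\sigma)\geq F(\mathcal K(M),\mathcal K(A))\},$$
and define
$$\mathrm R_F(M|A):=\begin{cases}\mathrm E(M|A)&\text{if }M\cup A\text{ is consistent,}\\ \mathrm E(O(S(M,A))|A)&\text{if }A\text{ is consistent but }M\cup A\text{ isn't,}\\ \top&\text{otherwise.}\end{cases}$$

**Proposition 4.** *The operator $\mathrm R_F$ satisfies BR1–BR8 for all AD-models and AD-assessments, and $\mathcal K(\mathrm R_F(M|A))=\mathcal K(M)\star_F\mathcal K(A)$ whenever $A$ is consistent.*

### 4.3. Maximum fidelity and the literature

For precise priors, the rule itself is well known. Van Fraassen, Hughes and Harman [23] consider maximising the transition probability as one of several classical rules. Dieks and Veltkamp [10] relate minimum distance inference to the projection postulate. Bai, Buscemi and Scarani [4] base a quantum Bayes' rule on maximum fidelity, and Afham and Tomamichel [1] give closed forms for such projections. Hellmann, Kamiński and Kostecki [15] obtain collapse rules from relative entropy instead. In these derivations, the measure of change is chosen in advance. Surace, Li and Buscemi [21] give an axiomatic uniqueness theorem for a different problem, the reversal of a channel.

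That $\star_F$ satisfies R4 is essentially Uhlmann's theorem [22]. Fang, Fawzi and Fawzi [11] prove a version of that theorem for many other measured divergences, and we borrow their minimax argument. The main contribution of the present paper is the converse of Theorem 3.

## 5. The postulates force maximum fidelity

**Theorem 5.** *Let $\star$ be a revision operator on all systems, or on all finite-dimensional systems, that satisfies R1–R5.*

1. *For all credal sets $K$ and $C$, we have $K\star C\subseteq K\star_FC$.*
2. *If $\star$ also satisfies R6, then $\star=\star_F$.*

*In both statements, R5 is only needed for pure priors on a qubit.*

So $\star_F$ is the most conservative operator that satisfies R1–R5, and any other such operator can differ from it only by breaking ties. The proof doesn't assume that $\star$ comes from a plausibility ordering. It has two parts, and the first concerns the qubit.

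**Proposition 6.** *Assume R1–R4, and R5 for pure priors on a qubit. Let $\psi,\phi\in\mathbb C^2$ be unit vectors with $0<|\langle\psi,\phi\rangle|<1$, and let $\sigma$ be a qubit state with $\sigma(P_\psi)<|\langle\psi,\phi\rangle|^2$. Then there's a credal set $H$ that contains $\sigma$ and satisfies $\omega_\psi\star H=\{\omega_\phi\}$.*

The idea is that a mixed state can be described as the result of a random phase shift, which invariance prevents a later revision from removing. Reversibility therefore forces pure priors to stay pure, and the AGM postulates then determine which pure state is chosen.

The second part moves any counterexample to Theorem 5 through a chain of alternately larger and smaller systems, until it contradicts Proposition 6.

Reversibility can't be dropped. Full meet revision, which returns $C$ whenever $K\cap C=\emptyset$, satisfies R1–R4 but not the first conclusion of the theorem.

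## 6. Special case: classical probability

### 6.1. Classical systems on their own

On the systems $\mathbb C^n$, and for $0<\alpha<1$, define $\star_\alpha$ as in Definition 2, with $F$ replaced by $F_\alpha(\rho,\sigma):=\sum_i\rho_i^{1-\alpha}\sigma_i^\alpha$. This amounts to minimising a Rényi divergence.

**Proposition 7.** *The operators $\star_\alpha$ are pairwise different, and each of them satisfies R1–R6 on the class of finite classical systems.*

Theorems 3 and 5 show that quantum systems remove this freedom.

**Corollary 8.** *An operator on the finite classical systems extends to an operator that satisfies R1–R6 on all finite-dimensional systems if and only if it's $\star_{1/2}$, which minimises the Hellinger distance.*

In the Judy Benjamin problem [23], for instance, the prior is $(\frac12,\frac14,\frac14)$ and the new information is $\sigma_2=3\sigma_3$. Minimum relative entropy gives $\sigma_1\approx0.533$. Every operator covered by Theorem 5 gives $\sigma_1=4/(6+\sqrt3)\approx0.517$.

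### 6.2. Without reversibility

One might hope to save minimum relative entropy by giving up reversibility for quantum systems. But R1–R4 already limit how steeply a classical prior can be reweighted.

**Theorem 9.** *Let $\star$ satisfy R1–R4 on all finite-dimensional systems. Let $p$ be a strictly positive mass function, $f$ a gamble, and $C:=\{\sigma:\sigma(f)\geq a\}\neq\emptyset$. Suppose that $p\star C=\{q\}$ is precise, and let $b:=\max f-f$. Then, whenever $0<b_i<b_j$,*
$$\frac{q_j}{p_j}\leq\frac{q_i}{p_i}\leq\Big(\frac{b_j}{b_i}\Big)^2\frac{q_j}{p_j}.\tag{3}$$
*The exponent $2$ can't be lowered.*

**Corollary 10.** *No operator that satisfies R1–R4 on all finite-dimensional systems agrees on $\mathbb C^3$ with minimum relative entropy, or with $\star_\alpha$ for some $\alpha>\frac12$. This is so even if we only consider the uniform prior.*

Fang, Fawzi and Fawzi [11, Remark 6] observe that the measured Rényi divergences of order at least one lack the corresponding Uhlmann property. Corollary 10 applies to every quantum extension, whether or not it minimises a divergence.

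## 7. Conclusion

The failure of two AGM postulates in [6] can be avoided: there's a rule that satisfies all of them, for arbitrary new assessments, and that extends the rules of Bayes, Jeffrey and Lüders. At the level of credal sets, invariance, reversibility and closedness determine this rule uniquely. The uniqueness depends on the presence of quantum systems, even for classical problems.

We mention three limits to these results.

First, the uniqueness concerns credal sets. It doesn't determine which boundary options a revised AD-model accepts. Nor have we classified the ways of breaking ties when R6 is dropped.

Second, [6] also conditions on families of orthogonal subspaces, which describe measurements whose outcome isn't read. Our rule doesn't extend that operation. For $\psi=(\sqrt{0.8},\sqrt{0.2})$ and the two coordinate axes, it produces $\operatorname{diag}(0.8,0.2)$. The associated indifference statement only says that the state is diagonal, and revision under R1–R5 must then produce $\operatorname{diag}(1,0)$.

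Third, R4 can't be strengthened to cover all unital order embeddings of option spaces. Under $f\mapsto(f_1,f_2,f_3,\frac12(f_1+f_3))$, the prior $(0,\frac13,0,\frac23)$ restricts to the uniform one. By Theorem 5, revising by $\sigma_3=0$ gives $(\frac12,\frac12,0)$ in the smaller space, and a state that restricts to $(0,1,0)$ in the larger one.

## Appendix A. Proofs

### A.1. For Sections 2 and 3

**Lemma 11.** *Let $A$ be a consistent assessment, and let $C$ and $D$ be credal sets.*

1. *$\mathcal K(A)=\mathcal K(\operatorname{cl}(A))\neq\emptyset$.*
2. *$A\cup O(C)$ is consistent if and only if $\mathcal K(A)\cap C\neq\emptyset$.*
3. *If $C\cap D\neq\emptyset$, then $\operatorname{cl}(O(C)\cup O(D))=O(C\cap D)$.*

*Proof.* Let $N:=\operatorname{cl}(A)$. The cone $N_\trianglerighteq$ doesn't meet the open cone $\{u:-u\gtrdot0\}$, so separation provides a state in $\mathcal K(N)$. If $\sigma\in\mathcal K(A)$, then intersecting both cones of $N$ with $\{u:\sigma(u)\geq0\}$ gives an AD-model that includes $A$. By minimality it equals $N$, so $\sigma\in\mathcal K(N)$. This proves the first statement.

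In the second, necessity follows from the first. For sufficiency, take $\sigma\in\mathcal K(A)\cap C$ and add $\{u:\sigma(u)>0\}$ to both cones of $N$. The result is an AD-model that includes $A\cup O(C)$.

For the third, it's enough to show that every $u\in O(C\cap D)_\blacktriangleright$ lies in the open convex cone $O(C)_\blacktriangleright+O(D)_\blacktriangleright$. If it didn't, some non-zero continuous functional would be non-positive at $u$ and non-negative on this cone, hence on both summands. It would then be a positive multiple of a state in $C\cap D$, which is impossible. ∎

*Proof of Proposition 1.* By BR1, BR2 and BR5, $N:=\mathrm R(O(K)|O(C))$ is an AD-model that includes $O(C)$. So $K\star C$ is a credal set, and R1 holds. R2 follows from BR3, BR4 and Lemma 11.

If $\mathcal K(N)\cap D\neq\emptyset$, then $N\cup O(D)$ is consistent. Lemma 11 and BR6–BR8 then give $\mathrm R(O(K)|O(C\cap D))=\mathrm E(N|O(D))$. Taking credal sets yields R3. ∎

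### A.2. For Section 4

*Proof of Theorem 3.* R1 and R3 hold because $\star_F$ maximises a function that depends only on $K$. R2 holds because $F(K,\sigma)\leq1$, with equality exactly when $\sigma\in K$. By F3, the Bures distance from a state to $K_n$ converges to its Bures distance to $K$, and R6 follows.

For R4, recall that restriction can't decrease fidelity. It's therefore enough to show that for a state $\rho$ on $\mathcal A$ and a state $\tau$ on $\mathcal B$, some extension $\sigma$ of $\tau$ has $F(\rho,\sigma)\geq F(\rho^\downarrow,\tau)$. By F2 and the minimax theorem,
$$2\max_{\sigma\in\tau^\uparrow}F(\rho,\sigma)=\inf_{Z\gtrdot0}\Big[\rho(Z)+\max_{\sigma\in\tau^\uparrow}\sigma(Z^{-1})\Big].$$
By the Hahn–Banach theorem, the inner maximum equals $\inf\{\tau(Y):Y\in\mathcal B,\ Y\geq Z^{-1}\}$. Any such $Y$ has $Y^{-1}\in\mathcal B$ and $Y^{-1}\leq Z$. Hence
$$\rho(Z)+\tau(Y)\geq\rho(Y^{-1})+\tau(Y)\geq2F(\rho^\downarrow,\tau),$$
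as required.

For (2), take $\sigma\in J_P(q)$, and vectors $\psi,\phi$ as in F1 with $\langle\psi,\phi\rangle=F(\rho,\sigma)$. By Cauchy–Schwarz,
$$\langle\psi,\phi\rangle=\langle P\psi,P\phi\rangle+\langle(1-P)\psi,(1-P)\phi\rangle\leq\sqrt{pq}+\sqrt{(1-p)(1-q)},$$
with equality exactly when $\phi=G\psi$. The state $\rho(G\bullet G)$ belongs to $J_P(q)$ and attains the bound, so it's the only maximiser. For $0<q<1$, the revision from $q$ back to $p$ uses $G^{-1}$, which proves R5. ∎

*Proof of Proposition 4.* The sphere $S(M,A)$ meets $\mathcal K(A)$ exactly in $\mathcal K(M)\star_F\mathcal K(A)$. Together with Lemma 11 and R2, this gives BR5 and the statement about credal sets. BR1–BR4 and BR6 follow directly from the definition and Lemma 11.

If $\mathrm R_F(M|A)\cup B$ is inconsistent, BR7 and BR8 are trivial, so assume it's consistent. If $M\cup A$ is consistent, then so is $M\cup A\cup B$, and both sides of BR7 equal its closure.

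Otherwise, $O(S(M,A))\cup A\cup B$ is consistent and $M\cup A\cup B$ isn't. The subset $\mathcal K(A\cup B)$ of $\mathcal K(A)$ then meets $S(M,A)$, so $S(M,A\cup B)=S(M,A)$. Both sides now equal $\operatorname{cl}(O(S(M,A))\cup A\cup B)$. ∎

### A.3. For Section 5

In this subsection, $\star$ satisfies R1–R4. Applying R4 to an automorphism $\theta$, acting on states, gives $\theta(K\star C)=\theta K\star\theta C$. If a finite group preserves $K$ and $C$, we can therefore average any element of $K\star C$ over the group without leaving $K\star C$. Combining symmetry with refinement in this way is a technique that goes back to [14, 16].

**Lemma 12.**

1. *(Exchange.) If $\sigma\in(K\star C)\cap D$ and $\tau\in(K\star D)\cap C$, then $\sigma\in K\star D$ and $\tau\in K\star C$.*
2. *(Reflection.) Let $\theta$ be an automorphism with $\theta^2=\mathrm{id}$ and $\theta K=K$. If $\sigma\in K\star C$ and $\theta\sigma\in C$, then $\theta\sigma\in K\star C$.*

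*Proof.* By R3, both intersections in the first statement equal $K\star(C\cap D)$. For the second, apply the first with $D=\theta C$ and $\tau=\theta\sigma$. ∎

We write states on the direct sum $\mathcal B^n$ as $\tau_1\oplus\dots\oplus\tau_n$, with positive functionals $\tau_k$ whose sum is a state. For a state $\rho$ and a credal set $C$ on $\mathcal B$, let
$$L_n(\rho):=\Big\{\bigoplus_k\lambda_k\rho:\lambda\text{ a mass function}\Big\},\qquad C^{(n)}:=\Big\{\bigoplus_k\tau_k:\sum_k\tau_k\in C\Big\}.$$
Under the diagonal embedding of $\mathcal B$, we have $L_n(\rho)^\downarrow=\{\rho\}$ and $C^{(n)}=C^\uparrow$.

**Lemma 13.** *The set $L_2(\rho)\star C^{(2)}$ contains a state of the form $0\oplus\tau$.*

*Proof.* By averaging over permutations, we find an element of $L_n(\rho)\star C^{(n)}$ that gives weight $1/n$ to each summand. Apply R4 to the embedding $(u,v)\mapsto(u,v,\dots,v)$ of $\mathcal B^2$ in $\mathcal B^n$. It shows that $L_2(\rho)\star C^{(2)}$ has an element that gives weight $1/n$ to the first summand. As this holds for all $n\geq2$, compactness completes the proof. ∎

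*Proof of Proposition 6.* Identify the qubit states with the unit ball in $\mathbb R^3$. Pure states are unit vectors, and automorphisms are rotations. Let $z$ correspond to $\omega_\psi$, and call $z\cdot r$ the *height* of $r$. The probability of $P_\psi$ is $(1+z\cdot r)/2$.

For a unit vector $n$, consider the disc $D(n,c):=\{r:n\cdot r=c\}$ and the cap $H(n,c):=\{r:n\cdot r\geq c\}$ in the ball. If $P$ is the projection that corresponds to $n$, then $D(n,c)=J_P(\frac{1+c}2)$.

**Step 1.** *If $n\neq\pm z$ and $|c|<1$, then $S:=z\star D(n,c)$ consists of a single unit vector.*

Otherwise, the convex set $S$ contains some $r$ with $|r|<1$. Write $r=\frac12(Rs+R^{-1}s)$, where $s\in D(n,c)$ is a unit vector and $R$ is a rotation about $n$ by an angle $\vartheta\in(0,\pi/2]$. Let $D_0:=D(n,n\cdot z)$. On $\mathbb M_2^3$, consider the prior
$$\tilde K:=\operatorname{conv}\big((S\oplus0\oplus0)\cup\{0\oplus\tfrac12s\oplus\tfrac12s\}\big)$$
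and the information $D_0^{(3)}$. Here $\frac12s$ stands for the state $s$ with weight $\frac12$.

Let $\mathcal B:=\operatorname{span}\{1,P\}$, and embed $\mathcal B^2$ by $(u,v)\mapsto(u,v,v)$. All elements of $D(n,c)$ have the same restriction $\rho$ to $\mathcal B$, so $\tilde K$ restricts to $L_2(\rho)$. The information $D_0^{(3)}$ only fixes the probability of $P\oplus P\oplus P$, so it's the set of extensions of $C^{(2)}$, where $C$ is the restriction of $D_0$ to $\mathcal B$. By Lemma 13 and R4, some element of $\tilde K\star D_0^{(3)}$ vanishes on the first summand. Averaging over the swap of the other two summands gives
$$0\oplus\tfrac12w\oplus\tfrac12w\in\tilde K\star D_0^{(3)}\quad\text{for some }w\in D_0.$$

Now embed $\mathbb M_2$ by $u\mapsto(u,U^*uU,UuU^*)$, where the unitary $U$ implements $R$ and therefore commutes with $P$. For this embedding, $\tilde K^\downarrow=\operatorname{conv}(S\cup\{r\})=S$ and $D_0^\uparrow=D_0^{(3)}$. By R4,
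$$\tfrac12(Rw+R^{-1}w)\in S\star D_0.$$
This point is obtained from $w$ by multiplying its component orthogonal to $n$ by $\cos\vartheta\in[0,1)$. Since $D_0$ has positive radius, it isn't a unit vector. But R5 requires $S\star D_0=\{z\}$, a contradiction.

Call a cap $H(n,c)$ *admissible* if $-1<n\cdot z<c<1$.

**Step 2.** *If $H=H(n,c)$ is admissible, then $z\star H=\{x\}$ for a unit vector $x$ with $n\cdot x=c$.*

Let $x\in z\star H$. If $n\cdot x=1$, then $x=n$. Otherwise, R3 gives $x\in z\star D(n,n\cdot x)$, and Step 1 applies. So the convex set $z\star H$ contains only unit vectors, and must be a singleton $\{x\}$. Note that $x\neq z$, since $z\notin H$.

Suppose that $n\cdot x>c$, and let $x$ correspond to $\xi\in\mathbb C^2$. Embed the qubit as the first factor of $\mathbb M_2\otimes\mathbb M_2$, and let $T:=\omega_{\psi\otimes\psi}\star H^\uparrow$. By R4, every density operator in $T$ is supported in $\xi\otimes\mathbb C^2$. It therefore annihilates the unit vector $e:=\xi^\perp\otimes\psi^\perp$, which is also orthogonal to $\psi\otimes\psi$.

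Take $\tau\in T$. As $\tau\neq\omega_{\psi\otimes\psi}$, there's a unit vector $v$, orthogonal to $e$ and to $\psi\otimes\psi$, with $\langle v,\tau v\rangle>0$. Let
$$W:=1-2P_{\cos\epsilon\,e+\sin\epsilon\,v}.$$
This self-adjoint unitary fixes $\psi\otimes\psi$, and $W\tau W\to\tau$ as $\epsilon\to0$. Since $n\cdot x>c$, we have $W\tau W\in H^\uparrow$ for small $\epsilon>0$, and so $W\tau W\in T$ by reflection. But $\langle e,W\tau We\rangle=\sin^2(2\epsilon)\langle v,\tau v\rangle>0$, a contradiction.

**Step 3.** *The point $x$ in Step 2 is the highest point of $H$.*

The highest point of an admissible cap is unique, and lies on the rim of its disc. If $x$ is lower, there's a unit vector $y$ near the highest point with $n\cdot y>c$ and $h:=z\cdot y>z\cdot x$. Note that $|h|<1$.

For unit vectors $n'\neq-z$ close to $-z$, the cap $H':=H(n',-h)$ is admissible and contains $x$. By Step 2, $z\star H'=\{x'\}$ with $n'\cdot x'=-h$, so $|z\cdot x'-h|\leq|z+n'|$. Rotating $n'$ about $z$ rotates $x'$ and preserves $|z+n'|$. We can therefore give $x'$ the same longitude as $y$, and then $x'\to y$ as $n'\to-z$. Eventually $x'\in H$ and $x'\neq x$. Since also $x\in H'$, this contradicts exchange.

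**Step 4.** Let $\omega_\phi$ correspond to $y=\cos\beta\,z+\sin\beta\,m$, where $m$ is a unit vector orthogonal to $z$ and $0<\beta<\pi$. Let $\sigma$ correspond to $r$, so that $z\cdot r<z\cdot y$. Take $n:=-\cos\epsilon\,z+\sin\epsilon\,m$ and $H:=H(n,n\cdot y)$. For small $\epsilon>0$, this cap is admissible and contains $r$. Its highest point is $y$, because $y$ lies on the shortest arc from $n$ to $z$. Step 3 now completes the proof. ∎

Consider a credal set $K$, a state $\omega$ and an option $Y$ on the same system. We say that the triple $(K,\omega,Y)$ is *undercut* if there are a credal set $C\ni\omega$ and a state $\sigma\in K\star C$ with $\sigma(Y)<\omega(Y)$.

**Lemma 14.** *Let $\mathcal B$ be embedded in $\mathcal A$, let $(K,\omega,Y)$ be a triple on $\mathcal A$, and let $Y'$ be an option in $\mathcal B$.*

1. *(Up.) Suppose $Y\leq Y'$ and $\omega(Y)=\omega(Y')$. If $(K^\downarrow,\omega^\downarrow,Y')$ is undercut, then so is $(K,\omega,Y)$.*
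2. *(Down.) Suppose $Y=Y'$, and $\omega$ is the only extension of $\omega^\downarrow$. If $(K,\omega,Y)$ is undercut, then so is $(K^\downarrow,\omega^\downarrow,Y)$.*

*Proof.* For the first statement, let $C$ and $\sigma$ be witnesses on $\mathcal B$. Then $\omega\in C^\uparrow$, and by R4, $\sigma$ has an extension $\tilde\sigma\in K\star C^\uparrow$. It satisfies $\tilde\sigma(Y)\leq\sigma(Y')<\omega(Y')=\omega(Y)$.

For the second, let $C$ and $\sigma$ be witnesses on $\mathcal A$, and let $D$ be the segment from $\sigma^\downarrow$ to $\omega^\downarrow$. If the triple on $\mathcal B$ isn't undercut, then $K^\downarrow\star D=\{\omega^\downarrow\}$, and so $K\star D^\uparrow=\{\omega\}$ by R4. Since $\omega\in C$ and $\sigma\in D^\uparrow$, exchange gives $\sigma=\omega$, a contradiction. ∎

*Proof of Theorem 5.* Let $t:=F(K,C)$. If $t=1$, then $K\cap C\neq\emptyset$, and R2 gives $K\star C=K\star_FC$. So assume that $t<1$.

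Fix any $\sigma_*\in K\star_FC$. By F1, we may regard $\mathcal A$ as a subsystem of some $B(\mathcal H)$ with $\dim\mathcal H\geq3$, in which there are unit vectors $\psi,\phi$ with
$$\omega_\psi^\downarrow\in K,\qquad\omega_\phi^\downarrow=\sigma_*,\qquad\langle\psi,\phi\rangle=t.$$
If $\mathcal A$ is finite-dimensional, then so are $\mathcal H$ and all the systems below.

Let $K'$ be the set of all extensions to $B(\mathcal H)$ of elements of $K$. Embed $\mathcal A$ diagonally in $\mathcal A_1:=B(\mathcal H)\oplus B(\mathcal H)$, and define there
$$K_1:=\operatorname{conv}\big((K'\oplus0)\cup\{0\oplus\omega_\psi\}\big),\qquad C_1:=C^\uparrow,\qquad\omega:=0\oplus\omega_\phi.$$
Then $K_1^\downarrow=K$ and $\omega\in C_1$. Also $F(K_1,C_1)=t$: restriction gives the upper bound, and $\omega$ attains it.

**The first statement.** Suppose that some $\sigma\in K\star C$ has $F(K,\sigma)<t$, so in particular $t>0$. By (1), there's a $Z\gtrdot0$ in $\mathcal A$ with $\max_{\rho\in K}\rho(Z)<1$ and $\sigma(Z^{-1})<t^2$. Choose $Z'\geq Z$ in $B(\mathcal H)$, with finite spectrum $\{\zeta_1,\dots,\zeta_n\}$, so close to $Z$ that $\rho(Z')\leq1$ for all $\rho\in K'$.

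For any $X\gtrdot0$ and any unit vector $\chi$, Cauchy–Schwarz gives $|\langle\chi,\xi\rangle|^2\leq\langle\chi,X\chi\rangle\langle\xi,X^{-1}\xi\rangle$ for all $\xi$. Hence
$$\langle\chi,X\chi\rangle\leq1\ \Rightarrow\ P_\chi\leq X^{-1}.\tag{4}$$
It follows that $Y_1:=Z'^{-1}\oplus P_\psi\leq Z^{-1}\oplus Z^{-1}$. By R4, $\sigma$ has an extension in $K_1\star C_1$, and the value of this extension at $Y_1$ is below $t^2=\omega(Y_1)$. So $(K_1,\omega,Y_1)$ is undercut.

We now apply Lemma 14 four times. At every stage, the distinguished state is $\omega_\phi$ on the last summand and zero elsewhere, and the option is $P_\psi$ on the last summand. The distinguished state is the only one that gives probability one to the projection $P_\phi$ in the last summand, and every system we use contains that projection. So the conditions on $\omega$ in Lemma 14 always hold. The prior is always the convex hull of $\omega_\psi$ on the last summand and a credal set on the first summand.

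*(a) Down to $\mathbb C^n\oplus\mathbb C\oplus\mathbb M_2$.* In the first copy of $B(\mathcal H)$, keep the span of the spectral projections of $Z'$. In the second, keep $\mathbb C(1-Q)\oplus B(Q\mathcal H)$, where $Q$ projects onto the plane spanned by $\psi$ and $\phi$. The option is $(1/\zeta_i)_i\oplus0\oplus P_\psi$. The set $K'$ restricts to a credal set $K_2$ inside the polytope of mass functions $\mu$ with $\sum_i\mu_i\zeta_i\leq1$.

*(b) Up to $\mathbb M_n^m\oplus\mathbb C\oplus\mathbb M_2$.* Let $\mu^1,\dots,\mu^m$ be the vertices of that polytope, and let $\chi_j\in\mathbb C^n$ be the unit vector with coordinates $(\mu^j_i)^{1/2}$. Embed $\mathbb C^n$ in $\mathbb M_n^m$ as a repeated diagonal matrix. The credal set
$$K_3:=\Big\{\bigoplus_j\lambda_j\omega_{\chi_j}:\lambda\text{ a mass function with }\sum_j\lambda_j\mu^j\in K_2\Big\}$$
restricts onto $K_2$. By (4), the projection $\Pi:=\bigoplus_jP_{\chi_j}$ is dominated by the image of $(1/\zeta_i)_i$. We can therefore take the option to be $\Pi\oplus0\oplus P_\psi$.

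*(c) Down to $\mathbb C^2\oplus\mathbb M_2$.* In $\mathbb M_n^m\oplus\mathbb C$, keep the span of $\Pi\oplus0$ and its complement. All elements of $K_3$ give $\Pi$ probability one, so $K_3$ restricts to a single point mass.

*(d) Up to $\mathbb M_2\oplus\mathbb M_2$.* Embed $\mathbb C^2$ in $\mathbb M_2$ by sending $\Pi\oplus0$ to $P_\psi$, and extend the point mass to $\omega_\psi$.

We conclude that $(L_2(\omega_\psi),\,0\oplus\omega_\phi,\,P_\psi\oplus P_\psi)$ is undercut. So there are a credal set $D\ni0\oplus\omega_\phi$ and a state $\tau_1\oplus\tau_2\in L_2(\omega_\psi)\star D$ with
$$(\tau_1+\tau_2)(P_\psi)<t^2.\tag{5}$$
Proposition 6 provides a credal set $H\ni\tau_1+\tau_2$ with $\omega_\psi\star H=\{\omega_\phi\}$. By R4, the two components of any element of $L_2(\omega_\psi)\star H^{(2)}$ sum to $\omega_\phi$. By Lemma 13, this set therefore contains $0\oplus\omega_\phi$. Since $\tau_1\oplus\tau_2\in H^{(2)}$, exchange shows that it contains $\tau_1\oplus\tau_2$ too. Hence $\tau_1+\tau_2=\omega_\phi$, which contradicts (5).

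**The second statement.** Since $\sigma_*$ was arbitrary, it's enough by R4 to prove that $\omega\in K_1\star C_1$. Take any $\tau=\tau_1\oplus\tau_2\in K_1\star C_1$. We may assume that $\tau\neq\omega$. Let $D$ be the segment from $\tau$ to $\omega$. By R3, $K_1\star D\subseteq K_1\star C_1$, so it's enough to prove that $\omega\in K_1\star D$.

Write $\phi=t\psi+\sqrt{1-t^2}\,\eta$, with $\eta$ a unit vector orthogonal to $\psi$. Let $\psi_\epsilon:=\cos\epsilon\,\psi+\sin\epsilon\,\eta$, and define $K^\epsilon$ like $K_1$, with $\psi_\epsilon$ in place of $\psi$. The infimum in (1) splits over the two summands, so
$$F(K^\epsilon,\nu_1\oplus\nu_2)^2=F(K',\nu_1)^2+\nu_2(P_{\psi_\epsilon}).\tag{6}$$
For the second term, the lower bound is (4), and the upper bound follows by taking $(1-\delta)P_{\psi_\epsilon}+\delta^{-1}(1-P_{\psi_\epsilon})$ with $\delta\downarrow0$. Along $D$, the component $\nu_1$ is a multiple of $\tau_1$, so (6) is affine on $D$.

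Let $a:=\tau_2(P_\psi)$, $b:=\tau_2(P_\eta)$ and $c:=\operatorname{Re}\tau_2(|\psi\rangle\langle\eta|)$, so that $|c|\leq\sqrt{ab}$. The first statement gives $F(K_1,\tau)=t$. By (6) with $\epsilon=0$,
$$a\leq t^2\leq\tau_1(1)+a\leq1-b.$$
Equation (6) also gives
$$F(K^\epsilon,\omega)^2-F(K^\epsilon,\tau)^2=\sin(2\epsilon)\big(t\sqrt{1-t^2}-c\big)+\sin^2\epsilon\,(1-2t^2+a-b).$$

We claim that this is positive for small $\epsilon>0$. If $t>0$, then $c\leq t\sqrt{1-t^2}$. Equality would force $a=t^2$ and $b=1-t^2$, hence $\tau_2(P_\phi)=1$ and $\tau=\omega$. So the first coefficient is positive. If $t=0$, then $a=c=0$, and $b=\tau_2(P_\phi)<1$ because $\tau\neq\omega$. The expression is then $(1-b)\sin^2\epsilon>0$.

So $\omega$ is the only maximiser of $F(K^\epsilon,\bullet)$ on $D$, and the first statement gives $K^\epsilon\star D=\{\omega\}$. Since $K^\epsilon\to K_1$ in the Hausdorff distance, R6 gives $\omega\in K_1\star D$. ∎

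### A.4. For Section 6

*Proof of Proposition 7.* The function $F_\alpha$ is continuous and jointly concave. It's at most $1$, with equality exactly when its arguments coincide. This gives R1–R3 and R6.

An embedding of finite classical systems corresponds to a partition. For each cell $E$, Hölder's inequality gives
$$\sum_{i\in E}\rho_i^{1-\alpha}\sigma_i^\alpha\leq\rho(E)^{1-\alpha}\sigma(E)^\alpha.$$
Equality always holds if $\rho(E)=0$. Otherwise it holds exactly when $\sigma$ is a multiple of $\rho$ on $E$. This gives R4, and it shows that $\star_\alpha$ extends Jeffrey's rule, so R5 holds too.

In the Judy Benjamin problem, maximising over $\sigma_1$ gives
$$\frac{1-\sigma_1}{\sigma_1}=\frac12\Big[\big(\tfrac34\big)^\alpha+\big(\tfrac14\big)^\alpha\Big]^{1/(1-\alpha)}.$$
This is half the exponential of the Rényi entropy of $(\frac34,\frac14)$, which is strictly decreasing in $\alpha$. ∎

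*Proof of Theorem 9.* Let there be $n$ outcomes, and choose $m$ with $b_m=0$. For $N\geq1$, embed $\mathbb C^n$ in $B(\mathbb C^n\oplus\mathbb C^N)$ by $g\mapsto\operatorname{diag}(g)\oplus g_m1$. The gamble $b$ becomes $B\oplus0$, with $B:=\operatorname{diag}(b)$. The vector $\psi:=(\sqrt{p_i})_i\oplus0$ induces $p$.

The unitaries $1\oplus U$ preserve $\omega_\psi$ and $C^\uparrow$. Averaging over them with the Haar measure, we find in the compact convex set $\omega_\psi\star C^\uparrow$ a density operator
$$\sigma=S_N\oplus\frac{r_N}N1,\qquad0\leq r_N\leq1.$$
By R4, $(S_N)_{ii}=q_i$ for $i\neq m$.

Take unit vectors $v\in\mathbb C^n$ orthogonal to $(\sqrt{p_i})_i$ and $e\in\mathbb C^N$, and let $W:=1-2P_{\sin\epsilon\,v\,\oplus\,\cos\epsilon\,e}$. This self-adjoint unitary fixes $\psi$. If $W\sigma W$ gave $b$ a smaller expectation than $\sigma$ does, it would belong to $C^\uparrow$, and by reflection to $\omega_\psi\star C^\uparrow$. That's impossible, because all elements of this set restrict to $q$. With $T:=1-2\sin^2\epsilon\,P_v$, we therefore have
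$$\operatorname{Tr}(S_NB)\leq\operatorname{Tr}(S_NTBT)+\frac{r_N}N\sin^2(2\epsilon)\langle v,Bv\rangle.$$

Let $S\geq0$ be a limit point of the $S_N$ as $N\to\infty$. Then $\operatorname{Tr}(SB)\leq\operatorname{Tr}\big(S(1-sP_v)B(1-sP_v)\big)$ for all $s\in[0,2]$. Differentiating at $s=0$ gives
$$\langle v,(BS+SB)v\rangle\leq0.$$

Let $0<b_i<b_j$, so that $i,j\neq m$, and write $g_k:=q_k/p_k$. Choose $v$ proportional to the vector with entries $p_i^{-1/2}$ at $i$, $-p_j^{-1/2}$ at $j$, and zero elsewhere. Since $|S_{ij}|\leq\sqrt{q_iq_j}$, we get $b_ig_i+b_jg_j\leq(b_i+b_j)\sqrt{g_ig_j}$, or equivalently,
$$(\sqrt{g_i}-\sqrt{g_j})(b_i\sqrt{g_i}-b_j\sqrt{g_j})\leq0.$$
If $g_i<g_j$, both factors would be negative, so $g_i\geq g_j$. If $g_i>g_j$, the second factor must be non-positive, which is the upper bound in (3). If $g_i=g_j$, that bound is trivial.

For the last claim, take $\kappa>0$ and $0<\alpha<1$, and let
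$$q_k\propto p_k(\kappa+b_k)^{-1/(1-\alpha)},\qquad a:=q(f).\tag{7}$$
The gradient of the strictly concave function $F_\alpha(p,\bullet)$ at $q$ is a positive multiple of $\kappa+b$, and $\sigma(b)\leq q(b)$ on $C$. So $p\star_\alpha C=\{q\}$. For $\alpha=\frac12$, this is the revision prescribed by $\star_F$, and $g_i/g_j\to(b_j/b_i)^2$ as $\kappa\downarrow0$. ∎

*Proof of Corollary 10.* Let $p$ be uniform and $f:=(2,1,0)$, so that (3) requires $q_2\leq4q_3$. For $a=55/31$, minimum relative entropy gives the exponential reweighting $q=(25,5,1)/31$, which violates this. For $\alpha>\frac12$, Equation (7) gives $q_2/q_3\to2^{1/(1-\alpha)}>4$ as $\kappa\downarrow0$. ∎
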